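\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{algo}[prop]{Algorithm}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\widehat{\mathcal V}}
\newcommand{\NN}{\mathbb{NN}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short convergence proof for the deep learning solution of path-dependent partial differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguwi and Privault have shown that their backward deep learning algorithm can approximate the viscosity solution of a fully nonlinear Path-Dependent Partial Differential Equation (PPDE) with arbitrary accuracy. Their proof selects the networks one after the other, which calls for a global error bound and for moment estimates. We give a proof that needs neither. Bounded networks are fitted to the exact discrete scheme at all dates simultaneously, and a triangle inequality between consecutive dates shows that they form a possible output of the algorithm. The argument applies to any depth, any optimization threshold, and any Lipschitz activation function that is not affine.
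\end{abstract}

\section{Introduction}
We consider the fully nonlinear PPDE
\begin{equation}\label{ppde}
\begin{cases}
\displaystyle
\partial_t u+b\cdot\partial_\omega u+\frac12\sigma\sigma^\top:\partial^2_{\omega\omega}u
+F\big(\,\cdot\,,u,\sigma^\top\partial_\omega u,\sigma^\top\partial^2_{\omega\omega}u\,\sigma\big)=0,
\medskip\\
u(T,\omega)=g(\omega),
\end{cases}
\end{equation}
in which the unknown $u(t,\omega)$ depends on a continuous $\R^d$-valued path $\omega$. We refer to \citet{dupire} for path derivatives, and to \citet{peng} and \citet{ektz,etz} for viscosity solutions.

\medskip

The probabilistic scheme of \citet{ftw} was extended to \eqref{ppde} by \citet{rt}, who proved its convergence. \citet{np} compute the conditional expectations in this scheme by training neural networks backward in time. Their main result, Theorem~4.4, states that the widths and parameters of the networks can be chosen so that the computed value is arbitrarily close to the value of $u$ at time zero.

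\medskip

The difficulty is that the regression target at each date depends on the networks trained at later dates, a point also noted by \citet{fk} for the deep splitting method. The proof in \citet{np} follows the order of training. It bounds the errors accumulated along the backward recursion (Proposition~4.2 there). It then checks that each successive target is square integrable, by a fourth moment estimate and an appendix on the moments of the Euler scheme. Errors are also propagated along the recursion in the analysis of related algorithms by \citet{hpw} and \citet{zcl}.

\medskip

In this paper we reverse the reasoning. Instead of showing that nearly optimal networks are accurate, we show that accurate networks are nearly optimal. The first implication involves all dates, whereas the second involves only two consecutive ones, so that no error accumulates. Moreover, the functions to be approximated are now those of the exact scheme, which are bounded and do not depend on any network. As they can be approximated by bounded networks, no moment of the Euler scheme is needed either.

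\medskip

We use no lemma of \citet{np}. The two results that we quote without proof are also quoted there: the convergence of the time discretization, from \citet{rt}, which does not involve networks, and the universal approximation theorem of \citet{hornik}, which we need for one hidden layer only.

\medskip

Inserting an approximation of the exact solution into a loss function is a known idea. It is used by \citet{hl} for the deep BSDE method, and in Theorem~4.4 of \citet{zl} for the excess losses of a backward regression, for Markovian equations with regular solutions. The closest argument that we know of is the proof of Proposition~4.1 in \citet{ll}, on Bermudan options. There, following the analysis of linear regression in \citet{clp}, trained networks are compared by backward induction with approximations of the exact conditional expectations.

\medskip

Sections~\ref{s2} and~\ref{s3} recall the assumptions and the discrete scheme. Section~\ref{s4} presents the algorithm and the complete proof of the main result, Theorem~\ref{main}. Section~\ref{s5}, on which that proof does not depend, extends the result to all outputs of the algorithm and discusses affine activation functions.

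\section{Path-dependent PDEs and viscosity solutions}\label{s2}
Given $T>0$ and $x_0\in\R^d$, let $\Omega$ be the space of continuous paths $\omega:[0,T]\to\R^d$ with $\omega_0=x_0$, equipped with the uniform distance, and set $\Theta:=[0,T]\times\Omega$. We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, with scalar product $A:A'=\operatorname{Tr}(AA')$. The last three arguments of $F$ are gathered into one variable
\[
p=(y,z,\gamma)\in\mathbb J:=\R\times\R^d\times\mathbb S^d .
\]
All Euclidean norms, including that of $\mathbb J$, are denoted by $|\cdot|$, and $\norm{U}_2:=\E[|U|^2]^{1/2}$ for a random vector $U$. We work under the hypotheses of \citet{np}.

\begin{assumption}\label{A}
\begin{enumerate}[i)]
\item The function $g:\Omega\to\R$ is bounded and Lipschitz.
\item The function $F:\Theta\times\mathbb J\to\R$ is continuous, $F(\cdot,\cdot,0)$ is bounded, and for some constant $K$,
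\[
|F(t,\omega,p)-F(t,\omega',p')|\le K\big(\norm{\omega-\omega'}_\infty+|p-p'|\big).
\]
\item The coefficients $b:\Theta\to\R^d$ and $\sigma:\Theta\to\mathbb S^d$ are Lipschitz with respect to $|t-t'|^{1/2}+\norm{\omega_{t\wedge\cdot}-\omega'_{t'\wedge\cdot}}_\infty$, and $\sigma$ is everywhere invertible.
\item In the positive semidefinite order, $F$ is non-decreasing in $\gamma$ and $\partial_\gamma F\le I_d$ a.e. The vector $\partial_zF$ lies in the image of $\sigma\,\partial_\gamma F\,\sigma^\top$, and $(\partial_zF)^\top(\sigma\,\partial_\gamma F\,\sigma^\top)^{-1}\partial_zF$ is essentially bounded, the inverse being taken on that image.
\end{enumerate}
\end{assumption}

Viscosity subsolutions and supersolutions are bounded and uniformly continuous, and are understood in the path-dependent sense of \citet{etz} and \citet{rt}, as in Section~2 of \citet{np}. This notion enters only through Theorem~\ref{rentan} below. The \emph{comparison principle} is the property that any subsolution $v$ and supersolution $w$ with $v(T,\cdot)\le w(T,\cdot)$ satisfy $v\le w$ on $\Theta$.

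\section{Probabilistic numerical scheme}\label{s3}
Let $N\ge1$ and $h:=T/N$. For a discrete path $x=(x_0,\dots,x_i)\in\R^{(i+1)d}$ started at $x_0$, let $\overline x\in\Omega$ be its linear interpolation on the grid $0,h,\dots,ih$, kept constant after time $ih$. Take independent $N(0,hI_d)$ random vectors $\xi_0,\dots,\xi_{N-1}$, and define
\[
S_i(x):=\big(x,\ x_i+b(ih,\overline x)h+\sigma(ih,\overline x)\xi_i\big),
\qquad
H_i:=\Big(1,\ \frac{\xi_i}{h},\ \frac{\xi_i\xi_i^\top-hI_d}{h^2}\Big)\in\mathbb J .
\]
The Euler path is given by $X_0:=x_0$ and $X_{i+1}:=S_i(X_i)$. The weight $H_i$ is independent of $X_i$, and $\norm{H_i}_2=\norm{H_0}_2<\infty$. Finally, let $\Phi_i(x,p):=y+hF(ih,\overline x,p)$ for $p=(y,z,\gamma)$. By Assumption~\ref{A}-ii),
\begin{equation}\label{lip}
|\Phi_i(x,p)-\Phi_i(x,p')|\le(1+hK)|p-p'|
\qquad\text{and}\qquad
\sup_x|\Phi_i(x,0)|<\infty .
\end{equation}
The scheme starts from $v_N(x):=g(\overline x)$ and sets
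\begin{equation}\label{scheme}
a_i(x):=\E\big[v_{i+1}(S_i(x))H_i\big],\qquad
v_i(x):=\Phi_i(x,a_i(x)),\qquad i=N-1,\dots,0 .
\end{equation}
Thus $v_i(x)$ is the quantity written $u^h(ih,\overline x)$ in \citet{np}. Both operations in \eqref{scheme} preserve boundedness, hence all $a_i$ and $v_i$ are bounded Borel functions.

\medskip

The following is Theorem~3.9 together with Proposition~4.9 of \citet{rt}, in the formulation used by \citet{np}, evaluated at time zero.

\begin{theorem}\label{rentan}
If Assumption~\ref{A} and the comparison principle hold, then \eqref{ppde} has a unique viscosity solution $u$, and $v_0(x_0)\to u(0,\overline{x_0})$ as $N\to\infty$.
\end{theorem}

\section{Deep learning approximation}\label{s4}
For an activation function $\rho:\R\to\R$ acting componentwise, let $\NN^{\rho,l,m}_{k,k'}$ be the set of networks
\[
L_l\circ\rho\circ L_{l-1}\circ\cdots\circ\rho\circ L_0:\R^k\to\R^{k'},
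\]
where the maps $L_j$ are affine and each of the $l\ge1$ hidden layers has $m$ neurons. Fix a linear isomorphism ${\rm Sym}:\R^{d(d+1)/2}\to\mathbb S^d$, and let $\mathcal N_i^m$ be the set of $\mathbb J$-valued functions $n=(\mathcal Y,\mathcal Z,{\rm Sym}\circ\Gamma)$ with
\[
(\mathcal Y,\mathcal Z,\Gamma)\in
\NN^{\rho,l,m}_{(i+1)d,1}\times\NN^{\rho,l,m}_{(i+1)d,d}\times\NN^{\rho,l,m}_{(i+1)d,d(d+1)/2}.
\]
We can now restate Algorithm~4.1 of \citet{np}. Our $n_i$ is their triple of networks with parameter $\theta_i^*$, and our $\delta$ is their $\varepsilon_{\rm thres}$.

\begin{algo}\label{algo}
Given widths $(m_i)_{0\le i<N}$ and a threshold $\delta>0$, let $\V_N:=v_N$. For $i=N-1,\dots,0$:
\begin{enumerate}[i)]
\item form the loss $E_i(n):=\norm{\V_{i+1}(X_{i+1})H_i-n(X_i)}_2^2$;
\item select $n_i\in\mathcal N_i^{m_i}$ such that
\begin{equation}\label{accept}
E_i(n_i)<\inf_{n\in\mathcal N_i^{m_i}}E_i(n)+\delta;
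\end{equation}
\item set $\V_i(x):=\Phi_i(x,n_i(x))$.
\end{enumerate}
\end{algo}

Any family of networks $(n_i)_{0\le i<N}$ defines functions $\V_i$ by iii), and then losses $E_i$ by i). We call the family a \emph{run} of the algorithm if \eqref{accept} holds for every $i$. Note that condition \eqref{accept} involves $n_i$ and $n_{i+1}$ only.

\medskip

When $\V_{i+1}(X_{i+1})H_i$ is square integrable, its conditional expectation
\[
A_i:=\E\big[\V_{i+1}(X_{i+1})H_i\mid X_i\big]
\]
is an orthogonal projection. Hence, for every Borel function $n$,
\begin{equation}\label{pyth}
E_i(n)=\norm{\V_{i+1}(X_{i+1})H_i-A_i}_2^2+\norm{n(X_i)-A_i}_2^2,
\end{equation}
both sides being infinite if $n(X_i)$ is not square integrable. The next proposition is the only estimate that we need.

\begin{prop}\label{step}
Let $(n_i)_{0\le i<N}$ be any networks such that every $\V_{i+1}(X_{i+1})H_i$ is square integrable. Set $e_i:=\norm{n_i(X_i)-a_i(X_i)}_2$, $e_N:=0$, and $C:=(1+hK)\norm{H_0}_2$. Then, for $0\le i<N$,
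\[
\norm{\V_i(X_i)-v_i(X_i)}_2\le(1+hK)e_i
\qquad\text{and}\qquad
\norm{A_i-a_i(X_i)}_2\le Ce_{i+1}.
\]
\end{prop}

\begin{proof}
The first bound follows from \eqref{lip}, and it also holds for $i=N$. Since $\xi_i$ is independent of $X_i$, we have
\[
A_i-a_i(X_i)=\E\big[(\V_{i+1}-v_{i+1})(X_{i+1})H_i\mid X_i\big],
\qquad
\E\big[|H_i|^2\mid X_i\big]=\norm{H_0}_2^2 .
\]
The conditional Cauchy--Schwarz inequality and the first bound at date $i+1$ give the second bound.
\end{proof}

We use universal approximation in its basic form.

\begin{theorem}[\citealp{hornik}, Theorem~1]\label{hornik}
If $\psi:\R\to\R$ is continuous, bounded and nonconstant, then $\bigcup_m\NN^{\psi,1,m}_{k,1}$ is dense in $L^2(\mu)$ for every finite Borel measure $\mu$ on $\R^k$.
\end{theorem}

Two standard devices turn this into a statement about bounded deep networks: taking a difference of the activation function, see e.g.\ \citet{wq}, and approximating the identity in the extra layers, cf.\ \citet{hsw}.

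\begin{lemma}\label{dense}
Let $\rho$ be Lipschitz and not affine, and let $l\ge1$, $\eta>0$. Let $X$ be a random vector in $\R^k$, and $f:\R^k\to\R^{k'}$ a Borel function with $\norm{f(X)}_2<\infty$. For all large $m$ there is a \emph{bounded} $n\in\NN^{\rho,l,m}_{k,k'}$ with $\norm{n(X)-f(X)}_2<\eta$.
\end{lemma}

\begin{proof}
Networks can be placed side by side and padded with neurons of zero weight, so we may take $k'=1$ and disregard widths. For some $c\in\R$ the function $\psi:=\rho(\cdot+c)-\rho$ is nonconstant, since otherwise $\rho-\rho(0)$ would be additive and continuous, hence linear. As $\rho$ is Lipschitz, $\psi$ is bounded. Every element of $\NN^{\psi,1,m}_{k,1}$ is therefore a bounded element of $\NN^{\rho,1,2m}_{k,1}$, and Theorem~\ref{hornik} settles the case $l=1$.

If $n$ is a solution with $l$ hidden layers, apply the case $l=1$ to the random variable $n(X)$ and the identity function. This gives a bounded network $\varphi$ with $\norm{\varphi(n(X))-n(X)}_2$ as small as we wish, and $\varphi\circ n$ is a solution with $l+1$ hidden layers.
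\end{proof}

We come to the main result.

\begin{theorem}\label{main}
Suppose that Assumption~\ref{A} and the comparison principle hold. Let $l\ge1$, and let $\rho$ be Lipschitz and not affine. For any $\varepsilon>0$ there is $N_0$ such that, for every $N\ge N_0$ and every threshold $\delta>0$, there exist widths $(m_i)_{0\le i<N}$ and a run of Algorithm~\ref{algo} satisfying
\begin{equation}\label{goal}
\big|u(0,\overline{x_0})-\V_0(x_0)\big|<\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{rentan} provides $N_0$ such that $|u(0,\overline{x_0})-v_0(x_0)|<\varepsilon/2$ for $N\ge N_0$. Fix such an $N$, and take $\eta>0$ with
\[
(1+hK)\eta<\varepsilon/2\qquad\text{and}\qquad(1+C)^2\eta^2<\delta .
\]
Apply Lemma~\ref{dense} to the three components of each bounded function $a_i$, the third being composed with ${\rm Sym}^{-1}$. This gives widths $m_i$ and bounded networks $n_i\in\mathcal N_i^{m_i}$ with $e_i\le\eta$ for all $i$. The functions $\V_i$ are bounded by \eqref{lip}, so \eqref{pyth} and Proposition~\ref{step} apply. They yield
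\[
E_i(n_i)-\inf_{n\in\mathcal N_i^{m_i}}E_i(n)
\ \le\ \norm{n_i(X_i)-A_i}_2^2
\ \le\ (e_i+Ce_{i+1})^2\ <\ \delta ,
\]
which means that $(n_i)_{0\le i<N}$ is a run. Since $X_0=x_0$, Proposition~\ref{step} also gives $|\V_0(x_0)-v_0(x_0)|\le(1+hK)\eta<\varepsilon/2$, and \eqref{goal} follows.
\end{proof}

The proof does not exploit a generous threshold: $\delta$ may be chosen after $N$, as small as desired. The last display also shows that the regression errors $\norm{n_i(X_i)-A_i}_2^2$, which are the quantities made small in the proof of \citet{np}, are all below $\delta$.

\medskip

Theorem~4.4 of \citet{np} is stated for Lipschitz, unbounded and nonconstant $\rho$. Theorem~\ref{main} contains it whenever $\rho$ is not affine, and also covers bounded activation functions such as $\tanh$. The degenerate affine case is treated in Section~\ref{affine}.

\section{An extension and an example}\label{s5}

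\subsection{Arbitrary runs}
Theorem~\ref{main}, like the theorem of \citet{np}, asserts the existence of an accurate run. Combining Proposition~\ref{step} with the induction of \citet{ll} gives more: the widths can be fixed before training so that all runs are accurate.

\begin{prop}
In the setting of Theorem~\ref{main}, let $N\ge N_0$. There exist $m^*\ge1$ and $\delta^*>0$ such that \emph{every} run with $\min_im_i\ge m^*$ and $\delta\le\delta^*$ satisfies \eqref{goal}.
\end{prop}

\begin{proof}
The coefficients $b$, $\sigma$ and all networks have at most linear growth. Hence $X_i$, $n_i(X_i)$ and $\V_{i+1}(X_{i+1})H_i$ are dominated by polynomials in $|\xi_0|,\dots,|\xi_{N-1}|$, and are square integrable. In particular all losses are finite, and step ii) can always be carried out.

Given $\eta>0$, Lemma~\ref{dense} provides $m^*$ and $n_i^*\in\mathcal N_i^{m^*}$ with $\norm{n_i^*(X_i)-a_i(X_i)}_2\le\eta$ for all $i$. Let $\delta^*:=\eta^2$, and consider a run as in the statement. As $n_i^*\in\mathcal N_i^{m_i}$, we obtain from \eqref{accept}, \eqref{pyth} and Proposition~\ref{step} that
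\[
\norm{n_i(X_i)-A_i}_2\le\norm{n_i^*(X_i)-A_i}_2+\eta\le2\eta+Ce_{i+1}.
\]
Therefore $e_i\le2\eta+2Ce_{i+1}$, and $e_0\le2\eta\sum_{k=0}^{N-1}(2C)^k$. For $\eta$ small enough, this gives $|\V_0(x_0)-v_0(x_0)|\le(1+hK)e_0<\varepsilon/2$.
\end{proof}

\subsection{Affine activation functions}\label{affine}
Theorem~4.3 of \citet{np} quotes Hornik's theorem for unbounded nonconstant $\rho$. The correct hypothesis is boundedness, as in the abstract of \citet{hornik}, and the quoted version fails for affine $\rho$, which produces only affine networks. The original proof therefore does not cover this case.

\medskip

The printed conclusion of their Theorem~4.4, which prescribes no threshold, nevertheless holds for affine $\rho$. Indeed, constants are networks for any $\rho$. Taking $N\ge N_0$, $n_0\equiv a_0(x_0)$ and $n_i\equiv0$ for $i\ge1$ gives $\V_0(x_0)=v_0(x_0)$, hence \eqref{goal}, and this family is a run once $\delta$ exceeds its losses. It is the requirement of a small threshold that gives Theorem~\ref{main} its content, and the next example shows that affine activation functions cannot meet it.

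\medskip

Let $\rho$ be affine and nonconstant, and take $d=T=1$, $x_0=0$, $b=0$, $\sigma=1$,
\[
F(t,\omega,y,z,\gamma)=|y|,\qquad g(\omega)=\cos\omega_1-{\rm e}^{-1/2}.
\]
This semilinear equation satisfies Assumption~\ref{A}; for its comparison principle see Remark~3.10 of \citet{rt}. We may write $X_i=(B_0,B_h,\dots,B_{ih})$ for a standard Brownian motion $B$. Let $M_t:={\rm e}^{-(1-t)/2}\cos B_t-{\rm e}^{-1/2}$ be the centered martingale with terminal value $g(B)$. As $F\ge0$, we have $\E[v_{i+1}(X_{i+1})\mid X_i]\ge M_{ih}$, so that
\[
v_0(x_0)=h\sum_{i=0}^{N-1}\E\big|\E[v_{i+1}(X_{i+1})\mid X_i]\big|
\ \ge\ h\sum_{i=0}^{N-1}\E[M_{ih}^+]
\ \longrightarrow\ \int_0^1\E[M_t^+]\,dt>0 .
\]
Hence $u(0,\overline{x_0})>0$.

On the other hand, the scalar networks are exactly the affine functions, and the three components of the loss are minimized separately. In any run, the first component of $n_i(X_i)$ is thus within $L^2$ distance $\sqrt\delta$ of the orthogonal projection of $\V_{i+1}(X_{i+1})$ onto the affine functions of $X_i$. For $i=N-1$ this projection vanishes, because $g(B)$ is centered and invariant under $B\mapsto-B$. It follows that $\norm{\V_{N-1}(X_{N-1})}_2\le(1+h)\sqrt\delta$ and
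\[
\norm{\V_i(X_i)}_2\le(1+h)\big(\sqrt\delta+\norm{\V_{i+1}(X_{i+1})}_2\big),\qquad i<N-1 .
\]
Consequently $|\V_0(x_0)|\le{\rm e}N\sqrt\delta$. For every $N$, the output tends to $0\ne u(0,\overline{x_0})$ as $\delta\to0$, whatever the widths.

\end{document}
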